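\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Simple Lower Bound for Parallel Log-Concave Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

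\begin{document}
\maketitle

\begin{abstract}
How simple can a well-conditioned distribution on $\R^d$ be if sampling from it takes $\Omega(\log d)$ rounds of parallel queries? Dogariu proved that, for every condition number $\kappa>1$, samplers of small logarithmic depth need stretched-exponential width, even when the mode is known and queries return all derivatives. We give a short proof of this theorem at full strength. Our hard potential is a quadratic plus a sum of smoothed positive parts of quadratics, and its curvature is controlled by Bessel's inequality.

The same argument improves the dependence on $\kappa$. Polynomial width requires $(\zeta(\kappa)-o(1))\log d$ rounds, where $\zeta(\kappa)\sim\sqrt\kappa/32$ as $\kappa\to\infty$. This answers Dogariu's question of whether the coefficient of $\log d$ must grow with $\kappa$.
\end{abstract}

\tableofcontents

\section{Introduction}

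Why can a sampler not trade all of its sequential steps for larger batches of queries? For smooth strongly log-concave targets, polynomially large batches bring the number of rounds down to $\mathcal O_\kappa(\log d)$ \cite{ZS25}, and Dogariu \cite{Dog26} showed that they can do no better. His hard instances hide a sequence of rotations in coordinate blocks of decreasing dimension. Consecutive blocks are linked by a product of five factors, and most of the technical work goes into bounding the Hessian of these products. We prove the same theorem with hidden vectors in place of rotations and with no products of cutoffs.

\paragraph{Problem setting.}
The goal is to approximate $\pi_V\propto e^{-V}$ in total variation (TV) distance, where $V$ satisfies the following.

\begin{assumption}[Well-conditioned potential with known mode]
\label{ass:main}
The potential $V\in C^\infty(\R^d)$ has $V(0)=0$ and $\nabla V(0)=0$, and for some $\alpha>0$,
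\[
\alpha I_d\preceq\nabla^2V(x)\preceq\kappa\alpha I_d\qquad(\forall x\in\R^d).
\]
\end{assumption}

Requiring infinite differentiability only makes a lower bound stronger.

\paragraph{Parallel oracle model.}
A round consists of choosing finitely many points and then learning the value and all derivatives of $V$ at each of them. The \emph{depth} of a sampler is its number of rounds, and its \emph{width} is the size of its largest batch. Randomness and computation are free.

\paragraph{Depth lower bound for parallel log-concave sampling.}
For $\kappa\in(1,\infty)$, define
\begin{equation}
\label{eq:zeta}
\zeta(\kappa):=\frac{1}{4\arsinh\big(8/\sqrt{\kappa-1}\big)}.
\end{equation}

\begin{theorem}[Corollary~\ref{cor:main}, informal]
\label{thm:main}
Let $\kappa>1$ and $0<c<\zeta(\kappa)$ be fixed. A sampler of depth $\lceil c\log d\rceil$ whose TV error is at most $0.99$ for all potentials in Assumption~\ref{ass:main} has worst-case width
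\[
\exp\Big(\Omega_\kappa\big(d^{1-c/\zeta(\kappa)}\big)\Big).
\]
In particular, width $\operatorname{poly}(d)$ forces depth $\Omega_\kappa(\log d)$.
\end{theorem}

As in \cite{Dog26}, the formal statement allows any constant error below $1$, and it allows query and round budgets that hold only in expectation. The coefficient $\zeta(\kappa)$ is larger than the one in \cite{Dog26} for every $\kappa$ (Remark~\ref{rem:compare}). That coefficient stays bounded as $\kappa\to\infty$, and Dogariu asks whether the true one grows. Since $\zeta(\kappa)\sim\sqrt\kappa/32$, it does. We do not revisit the second result of \cite{Dog26}, a separate depth-width tradeoff for Gaussian targets.

\paragraph{Open questions.}
For large $\kappa$, the coefficient of $\log d$ needed at polynomial width now lies between order $\sqrt\kappa$ and the order $\kappa\log\kappa$ given by \cite[Corollary 4.3]{ZS25}. We do not determine the correct rate, nor whether the stretched-exponential shape of the width bound is attained.

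\subsection{Related work}

\paragraph{Parallel complexity of log-concave sampling.}
Polylogarithmic depth was achieved in \cite{ACV24} and logarithmic depth in \cite{ZS25}. Zhou, Wang, and Sugiyama \cite{ZWS25} proved round lower bounds at very small TV error. The closest work to ours is \cite{Dog26}. We keep its overall plan, a chain of gates together with a test set, and two of its short arguments: comparing the target with a Gaussian whose potential lies below $V$, and coupling the runs of a sampler on truncated potentials. Both arguments are given in full below. What is new is the hard instance and its analysis.

\paragraph{Total query complexity of log-concave sampling.}
Zhou and Suzuki \cite{ZS26} and Zou and Wang \cite{ZW26} prove superpolylogarithmic lower bounds on the total number of queries. They apply tilts of decreasing strength by hidden Gaussian fields, placed behind multiplicative gates. Like \cite{Dog26}, they keep the mode known by switching the perturbation off near the origin. Our first gate serves this purpose.

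\paragraph{Zero-chain lower bounds.}
Hiding directions from a parallel algorithm goes back to Nemirovski \cite{Nem94}. Our differences $u_{j-1}-u_j$, and the geometric decay at rate $1-\Theta(\kappa^{-1/2})$ that they produce, come from Nesterov's quadratic chain \cite[Section 2.1.4]{Nes04}. Woodworth and Srebro \cite{WS16} made this chain hard for randomized algorithms by using random orthonormal vectors and links that are flat near zero; see \cite{WWS18} for the parallel setting. Queries of large norm are handled by a soft projection in \cite{CDHS20} and by a wall function in \cite{BJL19}. We handle them by subtracting a multiple of $\|x\|^2$ inside each link.

\subsection{Statement of AI usage}
The construction, proofs, and text of this paper were produced by an AI system.

\section{Proof ideas and intuition}

This section is informal. We scale space so that a typical sample has norm close to $1$ and fluctuates by $d^{-1/2}$ in each direction. A \emph{gate} is a term in $V/d$ proportional to $\max\{q(x),0\}$, with the corner smoothed, where $q$ is an affine function of $(x,\|x\|^2)$. Where $q<0$ the gate is closed and invisible to the oracle. Where $q>0$ it is open, and it merely shifts and rescales an isotropic Gaussian.

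\paragraph{Single gate.}
Take a hidden unit vector $u_1$ and add a small multiple of the gate with $q_1(x)=\|x\|^2-\ip{u_1}{x}-\frac12$ to $\frac12\|x\|^2$. This gate is closed at the origin and open at a typical sample. The mode therefore stays at $0$, while the bulk of the distribution moves along $u_1$.

\paragraph{Multiple gates.}
Gate $j\ge2$ opens when $\ip{u_{j-1}-u_j}{x}$ exceeds a threshold of order $a_j$. If its corner is smoothed over a window of width $a_j$ using curvature $L$, it can have slope $La_j$. When all gates are open, the resulting Gaussian has a mean $m$ with
\[
\ip{u_{j-1}-u_j}{m}=L(a_{j-1}-2a_j+a_{j+1}).
\]
We choose the thresholds to make this equal to $6a_j$, so that typical samples do hold every gate open. The solution decays geometrically. A sampler cannot open gate $j$ before it has learned $u_{j-1}$, provided that $a_j\gg d^{-1/2}$. This leaves room for order $\log d$ gates.

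\paragraph{Large queries.}
A very long query could cross a fixed threshold by chance, so we use the threshold $a_j(2+\|x\|^2)$. This choice keeps the gate quadratic. It also bounds $\|x\|$ wherever the gate is not closed, which keeps the Hessian bounded on all of $\R^d$.

\section{Setting}

\subsection{Notation and standard estimates}
We write $[r]=\{1,\dots,r\}$, and $\V_{d,\kappa}$ for the class of potentials in Assumption~\ref{ass:main}. Logarithms are natural. The \emph{jet} of a function at $x$ is the collection of its value and all its derivatives at $x$.

The only outside results we use are three textbook tail bounds. Let $t\in(0,1)$, let $e$ be a unit vector, let $u$ be uniform on the unit sphere of $\R^n$ with $n\ge2$, and let $\xi\sim\mathcal N(0,I_n/n)$. Then
\begin{equation}
\label{eq:tails}
\PP(|\ip ue|>t)\le2e^{-nt^2/2},\qquad
\PP(|\ip\xi e|>t)\le2e^{-nt^2/2},\qquad
\PP\big(\big|\|\xi\|^2-1\big|>t\big)\le2e^{-nt^2/8}.
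\end{equation}
See \cite{Tko12} for the first and \cite[Chapter 2]{Wai19} for the other two.

\subsection{Query model}
We use the strongest oracle considered in \cite{Dog26}. It can simulate an oracle of any finite order.

\begin{definition}[Parallel sampler]
\label{def:alg}
A parallel sampler $\A$ draws a random seed, independently of $V$, and then makes a sequence of \emph{moves}. Each move is a measurable function of the seed and the earlier responses. It is either a finite batch of points, answered by the jets of $V$ at those points, or an output point, which ends the run. The run must end almost surely for each $V\in\V_{d,\kappa}$.

We write $\A^V$ for the law of the output and $\T(V)$ for the number of batches (rounds). A bound on rounds or on total queries, whether almost sure or in expectation, is required to hold for every $V\in\V_{d,\kappa}$.
\end{definition}

\section{Lower bound for log-concave measures}

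\subsection{Hard instances via additive gates}

Fix $\kappa>1$ and an integer $r$ with $2\le r\le d/2$. Set
\[
L:=\frac{3(\kappa-1)}{128},\qquad
\theta:=e^{-1/(2\zeta(\kappa))},\qquad
a_j:=\frac{1-\theta}{10\kappa}\big(\theta^j-\theta^{2r+2-j}\big)\quad(j\in[r+1]).
\]
By \eqref{eq:zeta} we have $\theta^{-1}-2+\theta=256/(\kappa-1)=6/L$. Therefore
\begin{equation}
\label{eq:a}
a_1>\dots>a_r>a_{r+1}=0,\qquad
\sum_{j=1}^r a_j\le\frac1{10\kappa},\qquad
L(a_{j-1}-2a_j+a_{j+1})=6a_j\quad(2\le j\le r).
\end{equation}

\paragraph{Defining the gates.}
For an orthonormal family $U=(u_1,\dots,u_r)$ in $\R^d$, let
\[
q_1(x):=\|x\|^2-\ip{u_1}{x}-\tfrac12,\qquad
q_j(x):=\ip{u_{j-1}-u_j}{x}-a_j\big(2+\|x\|^2\big)\quad(2\le j\le r).
\]
Gate $j$ is \emph{closed} at $x$ if $q_j(x)\le-a_j$, and \emph{open} at $x$ if $q_j(x)\ge a_j$. The test set $S_U$ consists of the points at which all $r$ gates are open.

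\paragraph{Defining the potentials.}
Let $\phi$ be the convolution of $t\mapsto\max\{t,0\}$ with an even $C^\infty$ probability density that is supported in $[-1,1]$ and bounded by $1$. Then
\begin{equation}
\label{eq:phi}
\phi(t)=0\ \ (t\le-1),\qquad \phi(t)=t\ \ (t\ge1),\qquad \phi(t)\ge t,\qquad \phi'(t),\phi''(t)\in[0,1].
\end{equation}
For $0\le k\le r$, define
\begin{equation}
\label{eq:V}
V_k(x):=d\,\bigg[\frac\sigma2\|x\|^2+L\sum_{j=1}^k a_j^2\,\phi\Big(\frac{q_j(x)}{a_j}\Big)\bigg],
\qquad \sigma:=1-2La_1+2L\sum_{j=2}^r a_j^2 .
\end{equation}
The hard potential is $V_U:=V_r$. Its truncation $V_k$ depends on $U$ only through $u_1,\dots,u_k$. The constant $\sigma$ is chosen so that $\nabla^2V_U=dI_d$ on $S_U$.

\paragraph{Properties of the hard instances.}
The next lemma is proved in Appendix~\ref{app:construction}.

\begin{lemma}[Properties of $V_U$ and $S_U$]
\label{lem:construction}
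For every orthonormal family $U$, the following hold.
\begin{enumerate}
\item[(i)] $V_k\in\V_{d,\kappa}$ for $0\le k\le r$, with a constant $\alpha$ that depends only on $d$ and $\kappa$.
\item[(ii)] Let $t\in[r]$, and suppose that $|\ip{u_j}{x}|\le a_r\|x\|$ for all $j\ge t$. Then gates $t+1,\dots,r$ are closed at $x$, and $V_t,\dots,V_r$ have the same jet at $x$.
\item[(iii)] $\pi_{V_U}(S_U)\ge1-3r\,e^{-da_r^2/8}$.
\end{enumerate}
\end{lemma}

\subsection{Derivation of lower bound}

From now on $U$ is a uniformly random orthonormal family, independent of the seed. By Lemma~\ref{lem:construction}(ii), a sampler is unlikely to uncover more than one of its vectors per round. Appendix~\ref{app:query} turns this into the following bound.

\begin{lemma}[Query lower bound]
\label{lem:query}
If $\A$ makes at most $Q\ge1$ total queries in expectation, then
\[
\E_U\big[\A^{V_U}(S_U)\big]\le\PP\big(\T(V_U)\ge r-1\big)+4rQ\,e^{-da_r^2/4}.
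\]
\end{lemma}

\begin{proposition}[Parameterized lower bound]
\label{prop:param}
Let $\kappa>1$ and $2\le r\le d/2$. If $\A$ makes at most $Q\ge1$ total queries in expectation, then
\[
\E_U\big[\TV(\A^{V_U},\pi_{V_U})\big]\ge1-\PP\big(\T(V_U)\ge r-1\big)-7rQ\exp\Big(-\frac{(1-\theta)^4}{800\kappa^2}\,\theta^{2r}d\Big).
\]
\end{proposition}

\begin{proof}
The TV distance is at least $\pi_{V_U}(S_U)-\A^{V_U}(S_U)$. Apply Lemma~\ref{lem:construction}(iii) and Lemma~\ref{lem:query}, and note that $a_r=(1-\theta)(1-\theta^2)\theta^r/(10\kappa)\ge(1-\theta)^2\theta^r/(10\kappa)$.
\end{proof}

It remains to choose $r$. Put $A_\kappa:=(1-\theta)^4\theta^6/(1600\kappa^2)$.

\begin{corollary}[Asymptotic lower bound]
\label{cor:main}
Let $\kappa>1$ and $0<c<\zeta(\kappa)$. There are distributions $\mathcal D_{d,\kappa,c}$ on $\V_{d,\kappa}$ with the following property for all $\beta\in(0,1)$ and $d\ge d_0(\kappa,c,\beta)$. Suppose that a parallel sampler $\A$ makes at most $\exp(A_\kappa d^{1-c/\zeta(\kappa)})$ total queries in expectation. Suppose also that its number of rounds is either at most $\lceil c\log d\rceil$ almost surely or at most $\beta c\log d$ in expectation. Then
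\[
\E_{V\sim\mathcal D_{d,\kappa,c}}\big[\TV(\A^V,\pi_V)\big]\ge1-\beta .
\]
\end{corollary}

\begin{proof}
Let $\gamma:=1-c/\zeta(\kappa)>0$ and $r:=\lceil c\log d\rceil+2$. For large $d$ we have $r\le d/2$, and we take $\mathcal D_{d,\kappa,c}$ to be the law of $V_U$. Since $r\le c\log d+3$, we have $\theta^{2r}d\ge\theta^6d^\gamma$. With $Q=\exp(A_\kappa d^\gamma)$, the last term in Proposition~\ref{prop:param} is thus at most $7r\exp(-A_\kappa d^\gamma)$, which is at most $\beta/(r-1)$ for large $d$.

Under the almost sure round bound, $\PP(\T(V_U)\ge r-1)=0$. Under the expected round bound, Markov's inequality gives $\PP(\T(V_U)\ge r-1)\le\beta(r-2)/(r-1)$. In both cases the two error terms sum to at most $\beta$.
\end{proof}

Theorem~\ref{thm:main} follows by taking $\beta=0.005$, because the total number of queries is at most the width times the depth.

\begin{remark}[Comparison of constants]
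\label{rem:compare}
Let $\delta=(\kappa-1)/(\kappa+1)$. The coefficient in \cite{Dog26} is $1/\log k$ for an explicit integer $k\ge(6400/\delta^2)^2$. Ours is $1/\log(\theta^{-2})$, where $\theta^{-1}\le2+256/(\kappa-1)\le128/\delta$. Hence $\zeta(\kappa)$ is strictly larger, and for large $d$ Corollary~\ref{cor:main} covers every query budget allowed in the corresponding corollary of \cite{Dog26}. A dilation of space depending only on $d$ and $\kappa$ converts our Hessian bounds into the normalization $(1-\delta)I_d\preceq\nabla^2V\preceq(1+\delta)I_d$ used there.
\end{remark}

\begin{remark}[Constant depth]
For a fixed depth $T$, Proposition~\ref{prop:param} with $r=T+2$ recovers the width bound $\exp(\Omega_{\kappa,T}(d))$ of \cite{Dog26}.
\end{remark}

\appendix

\section{Proofs for log-concave lower bound}

\subsection{Proof of Lemma~\ref{lem:construction}: curvature, closed gates, and target mass}
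\label{app:construction}

\begin{proof}
\textbf{(i).} Each $V_k$ is $C^\infty$ because the $q_j$ are polynomials. Since $q_j(0)<-a_j$ for every $j$, we have $V_k(x)=d\sigma\|x\|^2/2$ near the origin. Thus $V_k(0)=0$ and $\nabla V_k(0)=0$.

Fix $x$. Let $p_j:=\phi'(q_j(x)/a_j)\in[0,1]$ for $j\le k$, and $p_j:=0$ for $j>k$. Since $\nabla^2q_1=2I_d$ and $\nabla^2q_j=-2a_jI_d$ for $j\ge2$,
\[
\frac{\nabla^2V_k(x)}{d}=sI_d+LM,\qquad M:=\sum_{j=1}^k\phi''\Big(\frac{q_j(x)}{a_j}\Big)\nabla q_j(x)\nabla q_j(x)^\top,
\]
where $s=1-2La_1(1-p_1)+2L\sum_{j=2}^ra_j^2(1-p_j)$. By \eqref{eq:a}, $|s-1|\le L/(5\kappa)$.

We claim that $0\preceq M\preceq40I_d$. The weights $\phi''$ lie in $[0,1]$, and only indices with $|q_j(x)|<a_j$ contribute. If $j=1$ contributes, then
\[
\|\nabla q_1(x)\|^2=\|2x-u_1\|^2=4q_1(x)+3\le4 .
\]
Let $J$ be the set of contributing indices $j\ge2$, and write $w_j:=u_{j-1}-u_j$. Bessel's inequality gives $\sum_{j\in J}\ip{w_j}{v}^2\le4\|v\|^2$ for every $v\in\R^d$. For $j\in J$, the condition $q_j(x)>-a_j$ implies $a_j\|x\|^2\le\ip{w_j}{x}$. Squaring and summing yields $\sum_{j\in J}a_j^2\|x\|^4\le4\|x\|^2$, and hence
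\[
\sum_{j\in J}a_j^2\|x\|^2\le4 .
\]
Since $\nabla q_j(x)=w_j-2a_jx$, the triangle inequality in $\ell^2(J)$ gives
\[
\sum_{j\in J}\ip{\nabla q_j(x)}{v}^2\le(2+2\cdot2)^2\|v\|^2=36\|v\|^2 .
\]
This proves the claim. Consequently,
\[
\Big(1-\frac L{5\kappa}\Big)I_d\preceq\frac{\nabla^2V_k(x)}{d}\preceq(1+41L)I_d .
\]
Finally, $\kappa\ge1+42L$ implies $\kappa\big(1-\frac{L}{5\kappa}\big)\ge1+41L$, so we may take $\alpha=d\big(1-\frac{L}{5\kappa}\big)$.

\medskip
\textbf{(ii).} For $j\ge t+1$, the hypothesis and $a_r\le a_j$ give
\[
q_j(x)\le2a_j\|x\|-a_j\big(2+\|x\|^2\big)=-a_j-a_j(\|x\|-1)^2\le-a_j .
\]
So gate $j$ is closed. The function $\phi$ and all its derivatives vanish on $(-\infty,-1]$. By the chain rule, the $j$th summand in \eqref{eq:V} has zero jet at $x$.

\medskip
\textbf{(iii).} Let $G$ be the function obtained from $V_U$ by replacing $\phi(t)$ with $t$. Collecting terms,
\[
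G(x)=\frac d2\|x-m\|^2+\text{const},\qquad m:=L\sum_{j=1}^r(a_j-a_{j+1})u_j .
\]
By \eqref{eq:phi}, $V_U\ge G$ everywhere, with equality on $S_U$. Therefore
\[
\pi_{V_U}(S_U)=\frac{\int_{S_U}e^{-G}}{\int e^{-V_U}}\ge\frac{\int_{S_U}e^{-G}}{\int e^{-G}}=\PP(m+\xi\in S_U),\qquad\xi\sim\mathcal N(0,I_d/d).
\]
By \eqref{eq:a}, we have $\|m\|\le La_1\le0.01$ and $\ip{w_j}{m}=6a_j$ for $2\le j\le r$. By \eqref{eq:tails} and $a_r\le0.1$, the conditions
\[
\big|\|\xi\|^2-1\big|\le0.1,\qquad|\ip{u_j}{\xi}|\le a_r/2\quad(\forall j\in[r])
\]
all hold except with probability at most $(2r+2)e^{-da_r^2/8}\le3re^{-da_r^2/8}$. When they hold, the point $X=m+\xi$ has $0.9\le\|X\|\le1.1$, and
\[
q_1(X)\ge0.81-0.06-0.5\ge a_1,\qquad q_j(X)\ge6a_j-a_r-4a_j\ge a_j\quad(2\le j\le r).
\]
Hence $X\in S_U$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:query}: one direction per round}
\label{app:query}

\begin{proof}
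Following \cite{Dog26}, we run $\A$ with one common seed on each of $V_0,\dots,V_r$. By Lemma~\ref{lem:construction}(i), every run ends almost surely and makes at most $Q$ queries in expectation. For $j\in[r]$, let $B_j$ be the event that some query or output $x$ of the run on $V_{j-1}$ has $|\ip{u_j}{x}|>a_r\|x\|$.

Condition on the seed and on $u_1,\dots,u_{j-1}$. This fixes the run on $V_{j-1}$, while $u_j$ is uniform on the unit sphere of a subspace of dimension $d-j+1\ge d/2$. Apply the first bound in \eqref{eq:tails} to the projection of each point onto this subspace, take a union bound, and average. We obtain
\[
\PP(B_j)\le2(Q+1)e^{-da_r^2/4}\le4Qe^{-da_r^2/4}.
\]
It now suffices to show that if no $B_j$ occurs and $T:=\T(V_r)\le r-2$, then the output of the run on $V_r$ lies outside $S_U$.

We claim that for $1\le t\le T+1$, the runs on $V_{t-1},\dots,V_r$ have the same history before move $t$, and so make the same move $t$. For $t=1$ the history is empty. Suppose the claim holds for some $t$. Every point $x$ of move $t$ then occurs in the run on $V_{j-1}$ for each $j\in\{t,\dots,r\}$. Since no $B_j$ occurs,
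\begin{equation}
\label{eq:orth}
|\ip{u_j}{x}|\le a_r\|x\|\qquad(t\le j\le r).
\end{equation}
If $t\le T$, this move is a batch, and $V_t,\dots,V_r$ answer it identically by Lemma~\ref{lem:construction}(ii). This proves the claim for $t+1$.

Move $T+1$ is the output, and it satisfies \eqref{eq:orth} with $t=T+1\le r-1$. By Lemma~\ref{lem:construction}(ii), gate $r$ is closed there. The output is therefore not in $S_U$.
\end{proof}

\end{document}
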